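\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\LHP}{\mathbb{C}^{-}}
\newcommand{\RHP}{\mathbb{C}^{+}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\TI}{\mathcal{T}_{\mathcal{I}}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Acl}{A_{\mathrm{CL}}}
\newcommand{\mean}[1]{\langle #1\rangle}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
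\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\eig}{eig}
\allowdisplaybreaks

\begin{document}

\title{Removing Decentralized Fixed Modes\\ with Few Time-Varying Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fixed modes cannot be moved by a linear time-invariant (LTI) controller with a given information structure, but some of them can be moved by a time-varying one. We ask which entries of the controller have to give up time invariance, and how simple those entries can be.

For strictly proper continuous-time plants and arbitrary information structure, we give a necessary and sufficient rank condition for stabilizability when a prescribed set of entries may be nonlinear and time-varying, with finite local gain, and the others are LTI. A single such entry removes no fixed mode. A fixed mode which can be removed at all takes exactly $2g$ entries, where $g$ is its generic geometric multiplicity, summed over the irreducible blocks of the plant.

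Whenever the condition holds, the time variation needs no memory. It suffices to add arbitrarily small sinusoidal gains to the prescribed entries of an LTI controller which has at most one dynamic entry per block. If $g_*$ is the largest such multiplicity of an unstable mode in a block, then $\lceil g_*/2\rceil$ frequencies suffice, and for some plants fewer do not.
\end{abstract}

\section{Introduction}
\label{sec:intro}
This paper studies the stabilization of a linear plant by a controller with a prescribed sparsity pattern, when no time-invariant controller with that pattern will do. Plants are finite-dimensional, linear time-invariant (FDLTI), strictly proper, and in continuous time throughout.

Wang and Davison~\cite{WD} showed that a block diagonal FDLTI controller can stabilize a plant exactly when the \emph{fixed modes}, which no static gain of that structure moves, are stable. Alavian and Rotkowitz~\cite{AR} gave a direct proof for arbitrary sparsity patterns. They pass from static to dynamic controllers one entry at a time, through classes which they call ``static plus $k$'', and show that the fixed modes do not depend on~$k$. They also suggest carrying their notation over to time-varying controllers.

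Such controllers are known to do better. Fixed modes have been removed by signaling through the plant~\cite{KHY}, by periodic and other time-varying laws~\cite{AM,Wang,Willems,KO}, by sampling~\cite{OD}, and, for particular classes of plants, by sinusoidal or vibrational gains~\cite{PT,TTT}. Gong and Aldeen~\cite{GA} showed that when every station may be nonlinear and time-varying, the only obstructions are the unstable \emph{quotient} fixed modes. The mechanism is also understood. A fixed mode reflects a channel between stations which is blocked at the frequency of the mode, and time variation sends the information at other frequencies; see~\cite{AM}, and~\cite{PS} for a network coding view of the blockage.

We consider the hierarchy which lies one level above that of~\cite{AR}. A controller is ``LTI plus $k$'' if all but $k$ prescribed entries are LTI, while those $k$ may be nonlinear and time-varying, subject only to a local gain bound. The two ends of this hierarchy correspond to~\cite{WD} and~\cite{GA}. We are not aware of a study of the levels in between. Our results have three components.

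First, we determine exactly which sets of entries permit stabilization (Theorem~\ref{thm:main}). The plant splits into irreducible blocks. In a block where an unstable fixed mode has generic geometric multiplicity $g$, the set must contain $g$ entries which observe the mode and $g$ others which control it. Thus one entry never helps, and the exact number for this mode and block is $2g$ (Corollary~\ref{cor:count}). With many fixed modes, finding a smallest set is NP-hard.

Second, whenever stabilization is possible, it is possible with an LTI controller which is ``static plus one'' in each block, in parallel with memoryless sinusoidal gains on the prescribed entries (Theorem~\ref{thm:suff}). The dynamic entry may be placed anywhere in its block. Almost any static gains and amplitudes will do, however small, at every sufficiently high base frequency. The compensator depends on these choices, and its gain may be large.

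Third, the number of frequencies needed is half of the largest multiplicity $g$, rounded up, and this is optimal in the worst case (Example~\ref{ex:tones}).

To our knowledge the second and third results are new even when every entry is allowed to vary. In the general constructions known to us, such as~\cite{AM,Willems,KO,GA}, the dynamic compensator is itself time-varying or sampled. Corfmat and Morse~\cite{CM} do use a single LTI compensator for each strongly connected subsystem, but cannot move fixed modes. The difficulty in combining the two is that the sinusoidal gains produce a periodic plant, and the usual observer-based design for such a plant is periodic. We show that the zeroth harmonic alone controls and observes the unstable modes, and then that steep low-pass filters hide the other harmonics. The tools are classical: harmonic balance~\cite{WH}, Lidskii's perturbation theory~\cite{MBO}, Weierstrass preparation~\cite{GH}, and averaging~\cite{SVM}.

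The paper is organized as follows. Section~\ref{sec:prelims} introduces the controller types and their fixed modes. Section~\ref{sec:lti} collects what we need about time-invariant feedback. Section~\ref{sec:main} proves necessity and then sufficiency. Section~\ref{sec:ex} summarizes the synthesis and gives the examples, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}
\label{sec:prelims}
Let $\LHP$ be the open left half-plane, $\RHP$ the closed right half-plane, and $\jj$ the imaginary unit. The mean of a $2\pi$-periodic function $Z$ is $\mean{Z}$. We write $\J$ for the operator which takes a continuous periodic function of zero mean to its antiderivative of zero mean; it is bounded in the supremum norm. A property is \emph{generic} if it holds outside a proper algebraic subset.

The plant $P$ is
\begin{equation*}
\dot x=Ax+Bu,\qquad y=Cx,\qquad x\in\R^n.
\end{equation*}
An information structure $\Sp$ is given by a set $E$ of admissible index pairs, which we call \emph{links}. An FDLTI controller $K=(A_K,B_K,C_K,D_K)$ lies in $\Sp$ if $K_{ij}(s)=0$ for all $(i,j)\notin E$. Its closed-loop dynamics matrix is $\Acl(P,K)$. For $e=(i,j)\in E$, let $b_e\triangleq B_i$ be the $i$th column of $B$, and let $c_e\triangleq C_j$ be the $j$th row of $C$. Static gains $k\in\R^E$ give the closed loop
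\begin{equation*}
A(k)\triangleq A+\sum_{e\in E}k_eb_ec_e.
\end{equation*}
The fixed modes are the common eigenvalues of all $A(k)$. For $\I\subseteq E$, the matrix $B_\I$ has the columns $b_e$, and $C_\I$ has the rows $c_e$, for $e\in\I$.

\begin{defn}
\label{def:type}
For $\I\subseteq E$, the type $\TI$, read as ``LTI plus $|\I|$'', consists of the controllers
\begin{equation*}
u_i=(Ky)_i+\sum_{j:\,(i,j)\in\I}\psi_{ij}(y_j).
\end{equation*}
Here $K\in\Sp$ is FDLTI, and each $\psi_{ij}$ is a map of scalar signals with \emph{finite local gain}: for every continuous signal $y$ and every $T>0$ there is a constant $\gamma$ with
\begin{equation}
\label{eq:gain}
|\psi_{ij}(y)(t)|\le\gamma\max_{[0,t]}|y|,\qquad 0\le t\le T.
\end{equation}
The controller \emph{stabilizes} $P$ if, from every sufficiently small initial state $(x,x_K)$ of $P$ and $K$, the closed loop has a solution with $(x,x_K)\to0$.
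\end{defn}

Condition~\eqref{eq:gain} allows bounded time-varying gains, delays, sample-and-hold devices, and Lipschitz nonlinear systems started at rest at the origin. This weak notion of stabilization is used for necessity. The controllers we construct are linear and exponentially stabilizing.

Call a subspace of $\R^n$ \emph{invariant} if it is invariant under $A$ and under every $b_ec_e$. Fix a maximal chain of invariant subspaces $0=V_0\subset V_1\subset\cdots\subset\R^n$, and let
\begin{equation*}
E_\tau\triangleq\{e\in E~|~b_e\notin V_{\tau-1},\ c_eV_\tau\neq0\}.
\end{equation*}
For $e\in E_\tau$, invariance gives $b_e\in V_\tau$ and $c_eV_{\tau-1}=0$. Hence the sets $E_\tau$ are disjoint, and $b_e,c_e$ induce a nonzero vector and covector on $V_\tau/V_{\tau-1}$. For $e\notin E_\tau$, the matrix $b_ec_e$ induces zero on this quotient.

The \emph{block} $P_\tau$ is the plant induced on $V_\tau/V_{\tau-1}$ with the links $E_\tau$. We denote its order by $n_\tau$ and its static closed loop by $A_\tau(k)$. A plant is \emph{irreducible} if it has at least one link, all $b_e$ and $c_e$ are nonzero, and it has no invariant subspace other than $0$ and the whole space. Since the chain is maximal, every block with a link is irreducible.

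\begin{defn}
\label{def:fm}
The \emph{defect} of $\lambda\in\CC$ in block $\tau$ is its generic geometric multiplicity,
\begin{equation*}
g_\tau(\lambda)\triangleq\min_k\dim\ker(\lambda I-A_\tau(k)),
\end{equation*}
and $g_*$ is the maximum of $g_\tau(\lambda)$ over all $\tau$ and all $\lambda\in\RHP$. For $\I\subseteq E$, the set $\Lambda_\I(P,\Sp)$ consists of those $\lambda$ for which some block satisfies at least one of
\begin{subequations}
\label{eq:rank}
\begin{align}
\rank\bmat{\lambda I-A_\tau(k)&B_{\I\cap E_\tau}}&<n_\tau\quad\text{for all }k,\label{eq:rankB}\\
\rank\bmat{\lambda I-A_\tau(k)\\ C_{\I\cap E_\tau}}&<n_\tau\quad\text{for all }k,\label{eq:rankC}
\end{align}
\end{subequations}
where the columns and rows are those induced on the block.
\end{defn}

We drop the arguments $(P,\Sp)$ when they are clear, and the index $\tau$ when there is only one block.

\begin{rem}
\label{rem:ends}
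The set $\Lambda_\varnothing$ consists of the usual fixed modes. At the other end, an irreducible plant is controllable and observable through $E$, because its reachable and unobservable subspaces are invariant. Hence $\Lambda_E$ consists of the eigenvalues of the blocks with no link. These play the role of the quotient fixed modes of~\cite{GA}.
\end{rem}

\section{Time-Invariant Results}
\label{sec:lti}
We first check that a rank deficiency which holds for all static gains persists under dynamic ones. The shift of $A_K$ in the proof is borrowed from~\cite{AR}.

\begin{lem}
\label{lem:pbh}
Let $K\in\Sp$ be FDLTI. If $\rank\bmat{\lambda I-A(k)&B_\I}<n$ for all $k$, then $\Acl(P,K)$ has a left eigenvector for $\lambda$ which annihilates $(b_e,0)$ for every $e\in\I$. The dual statement holds for $C_\I$ and a right eigenvector.
\end{lem}
\begin{IEEEproof}
The hypothesis is a family of polynomial identities, so it holds for complex $k$ too. If $\lambda\notin\eig(A_K)$, take the Schur complement of $\lambda I-A_K$. The claim then reduces to the hypothesis with $k_e=K_e(\lambda)$. Otherwise replace $A_K$ by $A_K+\epsilon I$, which keeps $K$ in $\Sp$, and let $\epsilon\to0$. Rank deficiency is preserved in the limit.
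\end{IEEEproof}

Next we describe generic static feedback. Define
\begin{equation*}
p(s;k)\triangleq\det(sI-A(k)),\qquad H_{fe}(s)\triangleq c_f(sI-A(k))^{-1}b_e,
\end{equation*}
so that
\begin{equation}
\label{eq:pk}
p(s;k+\kappa)=p(s;k)\det\big(I-\diag(\kappa)H(s)\big).
\end{equation}
Given $k$ and an eigenvalue $\lambda$ of $A(k)$, let the columns of $X$ and the rows of $Y$ be bases of the right and left kernels of $\lambda I-A(k)$. We say that link $e$ \emph{observes} $\lambda$ if $c_eX\neq0$, and \emph{controls} $\lambda$ if $Yb_e\neq0$. The first two parts of the next lemma are essentially due to Corfmat and Morse~\cite{CM}.

\begin{lem}
\label{lem:static}
Let $P$ be irreducible. The following hold for generic $k$.
\begin{enumerate}
\item No $H_{fe}$ is identically zero.
\item If $\mu\in\eig(A(k))$ is not a fixed mode, then $c_e\adj(\mu I-A(k))b_e\neq0$ for every link $e$.
\item No principal minor of $H$ has a pole at a fixed mode.
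\item Each fixed mode $\lambda$ has geometric multiplicity $g(\lambda)$, and no link both observes and controls it. Moreover, $\lambda\notin\Lambda_\I$ if and only if $\rank(YB_\I)=\rank(C_\I X)=g(\lambda)$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Part 1: Draw an arc $e\to f$ if $c_f(sI-A)^{-1}b_e\not\equiv0$. Fix $e$, and let $V$ be the smallest $A$-invariant subspace containing $b_e$ and the vectors $b_{e'}$ of all links reachable from $e$. Any link $f$ with $c_fV\neq0$ ends a walk of positive length from $e$, and thus has $b_f\in V$. So $V$ is invariant, $V=\R^n$, and every $f$ ends such a walk.

Take a shortest one, and expand $H_{fe}$ as a power series in $k$. The coefficient of the product of the gains of the intermediate links is a sum over the orderings of these links. The given ordering contributes a nonzero term. Every other ordering skips ahead at some step, and contributes zero since the walk is shortest.

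Parts 2 and 3: Write $p=\phi(s)\tilde p(s;k)$, where $\phi$ is the monic greatest common divisor of the coefficients of $p$ as a polynomial in $k$. The roots of $\phi$ are the fixed modes. We claim that $\tilde p$ is an irreducible polynomial. It is affine in each $k_e$ and has no factor in $s$ alone. A factorization would therefore separate some $k_e$ from some $k_f$, and give $\partial^2\log p/\partial k_e\partial k_f=0$. By~\eqref{eq:pk} this derivative is $-H_{ef}H_{fe}$, which contradicts part~1.

Now $\phi\,\partial\tilde p/\partial k_e=-c_e\adj(sI-A(k))b_e=-pH_{ee}$ is nonzero and does not involve $k_e$. Hence $\tilde p$, which is monic in $s$, is coprime to $\partial\tilde p/\partial k_e$. It is also coprime to $\phi$. By resultants, for generic $k$ it shares no root with either. The first fact gives part~2. The second shows that $\det(I-\diag(\kappa)H)=\tilde p(s;k+\kappa)/\tilde p(s;k)$ has no pole at a fixed mode. Its coefficients in $\kappa$ are the principal minors of $H$, up to sign, which gives part~3.

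Part 4: For generic $k$, the matrix $\lambda I-A(k)$ and the matrices in~\eqref{eq:rank} attain their largest ranks, for every fixed mode and every~$\I$. This gives the first and last assertions. If $Yb_e\neq0$ and $c_eX\neq0$, then changing $k_e$ would raise the rank of $\lambda I-A(k)$, which is impossible.
\end{IEEEproof}

\section{Main Result}
\label{sec:main}
We show that $\Lambda_\I\subset\LHP$ is necessary and sufficient for stabilizability within $\TI$. Section~\ref{sec:nec} proves necessity. Section~\ref{sec:mod} shows that sinusoidal gains expose all unstable modes of a block to one link, and Section~\ref{sec:stab} constructs an LTI compensator at that link.

\subsection{Persistence of fixed modes}
\label{sec:nec}
The idea is to isolate one block, together with the part of the controller state which belongs to it.

\begin{thm}
\label{thm:nec}
If $\Lambda_\I\cap\RHP\neq\varnothing$, then no controller in $\TI$ stabilizes $P$.
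\end{thm}
\begin{IEEEproof}
Fix a controller in $\TI$. For each $\tau$, let $R_\tau$ be the smallest $A_K$-invariant subspace containing the columns $j$ of $B_K$ for which $C_jV_\tau\neq0$. If $C_jV_\tau\neq0$ and $B_i\notin V_\tau$, then $(i,j)\notin E$ and $K_{ij}=0$. Hence $(D_K)_{ij}=0$ for all such $i,j$, and row $i$ of $C_K$ annihilates $R_\tau$. It follows that $\tilde V_\tau\triangleq V_\tau\oplus R_\tau$ is invariant under $\Acl(P,K)$.

It also follows that the map induced on $\tilde V_\tau/\tilde V_{\tau-1}$ is $\Acl(P_\tau,K_\tau)$. Here $P_\tau$ keeps the inputs with $B_i\in V_\tau\setminus V_{\tau-1}$ and the outputs with $C_jV_{\tau-1}=0\neq C_jV_\tau$, and $K_\tau$ is the corresponding submatrix of $K$, realized on $R_\tau/R_{\tau-1}$. Its nonzero entries lie in $E_\tau$.

Let~\eqref{eq:rankB} or~\eqref{eq:rankC} hold for $\lambda\in\RHP$ and block $\tau$, and consider any solution starting in $\tilde V_\tau$. Let $\zeta$ be its class modulo $\tilde V_\tau$. A link with $b_e\notin V_\tau$ has $c_eV_\tau=0$, so its input depends only on $\zeta$. By~\eqref{eq:gain}, on each bounded interval $|\dot\zeta(t)|$ is at most a constant times $\max_{[0,t]}|\zeta|$. Gronwall's inequality gives $\zeta\equiv0$. The class $\chi$ of the solution modulo $\tilde V_{\tau-1}$ therefore obeys
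\begin{equation*}
\dot\chi=\Acl(P_\tau,K_\tau)\chi+\sum_{e\in\I\cap E_\tau}b_e\psi_e(c_e\chi),
\end{equation*}
with $b_e,c_e$ extended by zero to the controller state.

Apply Lemma~\ref{lem:pbh} to the block. Under~\eqref{eq:rankB} we get a row $w\neq0$ with $w\chi(t)=\ee^{\lambda t}w\chi(0)$. Under~\eqref{eq:rankC} we get an eigenvector $v$ with $c_ev=0$ for all $e\in\I\cap E_\tau$, which we scale so that $\Re(v)\neq0$. If $\chi(0)=\Re(v)$, the same Gronwall argument, applied to the difference, gives $\chi(t)=\Re(\ee^{\lambda t}v)$. In either case there are arbitrarily small initial states from which no solution tends to zero.
\end{IEEEproof}

\subsection{Modulation}
\label{sec:mod}
Throughout this subsection $P$ is irreducible, $\Lambda_\I\subset\LHP$, and $L$ is an integer with $2L\ge g_*$. Fix $k$ as in Lemma~\ref{lem:static}, and put $A_0\triangleq A(k)$ and $R(s)\triangleq(sI-A_0)^{-1}$. Choose any link, and label it $0$. To each $e\in\I$ we add the gain $d_e(\omega t)$, where
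\begin{equation}
\label{eq:d}
d_e(\theta)\triangleq\sum_{0<|l|\le L}d_{e,l}\,\ee^{\jj l\theta}.
\end{equation}
We call $d=(d_{e,l})$ \emph{real} if $d_{e,-l}=\overline{d_{e,l}}$. For now the $d_{e,l}$ are independent complex variables. Let
\begin{equation*}
N(\theta)\triangleq\sum_{e\in\I}d_e(\theta)b_ec_e=\sum_{l}N_l\,\ee^{\jj l\theta},\qquad h\triangleq1/\omega.
\end{equation*}
The plant seen from link $0$ is the single-input single-output (SISO) periodic system
\begin{equation}
\label{eq:per}
\dot x=(A_0+N(t/h))x+b_0u,\qquad y=c_0x.
\end{equation}

We work on the domain $\|d\|<\varrho$, $|h|<h_0$. The radius $\varrho$ is arbitrary, and $h_0$ is taken as small as needed. The solution of $\Gamma'=h(A_0+N(\theta))\Gamma$ with $\Gamma(0)=I$ is holomorphic in $(d,h)$, and $\Gamma(2\pi)=I+2\pi hA_0+O(h^2)$. Hence the Floquet factors
\begin{equation*}
F\triangleq\frac{\log\Gamma(2\pi)}{2\pi h},\qquad\Phi(\theta)\triangleq\Gamma(\theta)\ee^{-h\theta F}
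\end{equation*}
are holomorphic in $(d,h)$, and are real when $d$ and $h$ are. The matrix $\Phi$ is $2\pi$-periodic, and $(F,\Phi)=(A_0,I)$ if $h=0$ or $d=0$. The substitution $x=\Phi(t/h)z$ turns~\eqref{eq:per} into
\begin{equation}
\label{eq:floq}
\dot z=Fz+\hat b(t/h)u,\qquad y=\hat c(t/h)z,
\end{equation}
where $\hat b\triangleq\Phi^{-1}b_0$ and $\hat c\triangleq c_0\Phi$. Let $\bar b\triangleq\mean{\hat b}$ and $\bar c\triangleq\mean{\hat c}$. Our aim is to show that the unstable modes of the LTI triple $(F,\bar b,\bar c)$ are controllable and observable.

We test this by eliminating the nonzero harmonics. For $h>0$ and $|s|<\|A_0\|+1$, let
\begin{equation*}
\mathcal L(s)\triangleq h^{-1}\partial_\theta+sI-A_0-N(\theta)
\end{equation*}
act on periodic functions. Given $x_0\in\CC^n$, there is a unique periodic $x$ with mean $x_0$ for which $\mathcal L(s)x$ is constant. Indeed, this condition reads
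\begin{equation}
\label{eq:fix}
x=x_0+h\J\big(v-\mean v\big),\qquad v=(A_0+N-sI)x,
\end{equation}
and the right side is a contraction for small $h_0$. The constant is $M(s)x_0$, where
\begin{equation*}
M(s)\triangleq sI-A_0-W(s),\qquad W(s)x_0\triangleq\mean{Nx}.
\end{equation*}
The matrix $W$ is holomorphic in $(s,d)$. For $l\neq0$, the $l$th Fourier coefficient of $x$ is $R(s+\jj l\omega)N_lx_0+O(\|d\|^2)$. So for fixed $h$,
\begin{equation}
\label{eq:W}
W(s)=\sum_{0<|l|\le L}N_{-l}R(s+\jj l\omega)N_l+O(\|d\|^3).
\end{equation}
Define
\begin{equation*}
a(s;d)\triangleq\det M(s),\qquad a^\sharp(s;d)\triangleq c_0\adj(M(s))b_0.
\end{equation*}

\begin{lem}
\label{lem:test}
Every eigenvalue $\mu$ of $F$ satisfies $a(\mu;d)=0$. If also $a^\sharp(\mu;d)\neq0$, then $\mu$ is a controllable and observable mode of $(F,\bar b,\bar c)$.
\end{lem}
\begin{IEEEproof}
Let $Fz=\mu z$ and $wF=\mu w$ with $z,w\neq0$. Put $x_0=\mean\Phi z$ and $y_0=w\mean{\Phi^{-1}}$. Both are nonzero, since $\Phi$ is close to $I$. We have $\mathcal L(\mu)\Phi z=0$, so $M(\mu)x_0=0$. Integration by parts gives $\mean{w\Phi^{-1}\mathcal L(\mu)x}=0$ for every periodic $x$, so $y_0M(\mu)=0$.

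If $a^\sharp(\mu;d)\neq0$, then $M(\mu)$ has rank $n-1$, and its adjugate is a multiple of $x_0y_0$. Hence $\bar cz=c_0x_0\neq0$ and $w\bar b=y_0b_0\neq0$. The eigenvectors were arbitrary, so the Hautus test applies.
\end{IEEEproof}

We must now separate the zeros of $a$ from those of $a^\sharp$ near a fixed mode $\lambda\in\RHP$. The outline is as follows. We show that all roots of $a$ which emerge from $\lambda$ lie on one irreducible hypersurface. It is then enough to find a single root at which $a^\sharp\neq0$, and this can be done with only two modulated links.

Let $g=g(\lambda)$ and $\sigma=s-\lambda$. By the Smith form there are matrices $U(s),V(s)$, holomorphic and invertible near $\lambda$, with
\begin{equation}
\label{eq:smith}
U(s)(sI-A_0)V(s)=\diag(\sigma^{m_1},\dots,\sigma^{m_g},I_{n-g}),\qquad m_1\ge\dots\ge m_g\ge1.
\end{equation}
Take for $Y$ the first $g$ rows of $U(\lambda)$, and for $X$ the first $g$ columns of $V(\lambda)$. By part~4 of Lemma~\ref{lem:static}, there are disjoint sets $\I_{\mathrm o},\I_{\mathrm c}\subseteq\I$ of size $g$ for which
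\begin{equation*}
\hat C\triangleq C_{\I_{\mathrm o}}X\quad\text{and}\quad\hat B\triangleq YB_{\I_{\mathrm c}}
\end{equation*}
are invertible, while $YB_{\I_{\mathrm o}}=0$ and $C_{\I_{\mathrm c}}X=0$.

In the next two lemmas we set $d_{e,l}=0$ for $e\notin\I_{\mathrm o}\cup\I_{\mathrm c}$. We also fix $\omega$ so large that all $H_{fe}(\lambda+\jj l\omega)$ with $0<|l|\le L$ are finite and nonzero. By Weierstrass preparation~\cite[Ch.~0]{GH}, near $(\lambda,0)$ the function $a$ is a nonvanishing function times a polynomial $a_\lambda$. This polynomial is monic in $\sigma$, has coefficients holomorphic in $d$, and equals $\sigma^{m_1+\dots+m_g}$ at $d=0$.

\begin{lem}
\label{lem:irr}
The polynomial $a_\lambda$ is not a product of two monic polynomials of positive degree whose coefficients are holomorphic near $d=0$.
\end{lem}
\begin{IEEEproof}
Take the Schur complement of the last $n-g$ rows and columns of $UMV$. By~\eqref{eq:W} and~\eqref{eq:smith}, up to a nonvanishing factor $a(s;\epsilon d)$ equals
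\begin{equation}
\label{eq:reduced}
\det\Big(\diag(\sigma^{m_i})-\epsilon^2\big(\Omega(d)+O(|\sigma|+|\epsilon|)\big)\Big),
\end{equation}
where $\Omega\triangleq\hat B\Delta\hat C$ and
\begin{equation*}
\Delta_{fe}(d)\triangleq\sum_{0<|l|\le L}d_{f,-l}\,H_{fe}(\lambda+\jj l\omega)\,d_{e,l},\qquad f\in\I_{\mathrm c},\ e\in\I_{\mathrm o}.
\end{equation*}
The polynomial $Q\triangleq\det\Delta$ is linear and homogeneous in the variables of each of the $2g$ links. Its monomials correspond to labelings of the links, in which label $l$ selects $d_{e,l}$ for $e\in\I_{\mathrm o}$ and $d_{f,-l}$ for $f\in\I_{\mathrm c}$. The coefficient is found by setting the selected variables to one and the others to zero, and then $\Delta_{fe}\neq0$ exactly when $e$ and $f$ have the same label. We conclude the following.
\begin{itemize}
\item The coefficient is zero if some label is used in only one of $\I_{\mathrm o}$ and $\I_{\mathrm c}$.
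\item The coefficient is nonzero if both sets use the same $g$ distinct labels. We call such a labeling a \emph{matching}.
\end{itemize}
Matchings exist because $2L\ge g$. Thus $Q\neq0$, and up to a constant $Q$ is the lowest-order homogeneous part of $a_\lambda(\lambda;d)$.

Suppose that $a_\lambda=a_1a_2$ is a factorization as in the statement. Let $Q_i$ be the lowest-order homogeneous part of $a_i(\lambda;d)$. Each $Q_i$ is nonconstant, since $a_i(\lambda;0)=0$, and $Q_1Q_2$ is a constant multiple of $Q$. Each link therefore occurs in exactly one $Q_i$, which is linear and homogeneous in its variables. We reach a contradiction in two steps.

\emph{Step 1: all of $\I_{\mathrm c}$ occurs in one factor, and all of $\I_{\mathrm o}$ occurs in one factor.} Suppose that $f,f'\in\I_{\mathrm c}$ occur in $Q_1$ and $Q_2$ respectively. Take a matching, and form a second one by exchanging the labels of $f$ and $f'$. Label the links of $Q_1$ by the first and those of $Q_2$ by the second. The resulting monomial has a nonzero coefficient in $Q_1Q_2$. But $f$ and $f'$ now share a label, so some label is used only in $\I_{\mathrm o}$, and the coefficient is zero. The argument for $\I_{\mathrm o}$ is the same.

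\emph{Step 2: $Q_1$ contains equally many links of $\I_{\mathrm c}$ and of $\I_{\mathrm o}$.} No leading principal minor of $\Omega$ vanishes identically. To see this for the minor of size $i$, choose $i$ independent columns in the first $i$ rows of $\hat B$, and $i$ independent rows in the first $i$ columns of $\hat C$. Pair the corresponding links by $i$ distinct labels, and set all other variables to zero. We may therefore fix $d$ at which all these minors are nonzero.

We locate the small roots of~\eqref{eq:reduced} as $\epsilon\downarrow0$ by Lidskii's scaling~\cite{MBO}. Let $m$ be one of the $m_i$, and put $\sigma=\xi\epsilon^{2/m}$. Divide row $i$ by $\epsilon^2$ if $m_i\ge m$, and by $\epsilon^{2m_i/m}$ otherwise. The determinant converges, locally uniformly in $\xi$, to a power of $\xi$ times
\begin{equation}
\label{eq:edge}
\det\big(\diag(0,\xi^mI)-\Omega_{\ge m}\big).
\end{equation}
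Here $\Omega_{\ge m}$ is the leading submatrix on the indices with $m_i\ge m$, and $I$ is on those with $m_i=m$. The polynomial~\eqref{eq:edge} has degree $m\cdot|\{i:m_i=m\}|$ and no zero root, since its first and last coefficients are leading principal minors, up to sign. As $m$ ranges over the distinct $m_i$, Hurwitz's theorem accounts for all roots of $a_\lambda$. So each root has the form $\sigma=(\xi+o(1))\epsilon^{2/m}$, with $\xi\neq0$ in a finite set determined by $\Omega(d)$.

Now $a_1(\lambda;\epsilon d)$ is, up to sign, a product of some of these roots. Comparing leading terms shows that $Q_1(d)$, which is nonzero, lies in a finite set determined by $\Omega(d)$. Multiply the variables of $\I_{\mathrm c}$ by $t\neq0$ and those of $\I_{\mathrm o}$ by $1/t$. This leaves $\Omega$ unchanged. It multiplies $Q_1$ by $t^\delta$, where $\delta$ is the difference between the two numbers of links. Hence $\delta=0$.

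By the two steps, $Q_1$ contains all links or none. Then $Q_2$ or $Q_1$ is constant, which is the desired contradiction.
\end{IEEEproof}

Next we find the one good root.

\begin{lem}
\label{lem:good}
For all sufficiently large $\omega$, there are points $(\mu,d)$ arbitrarily close to $(\lambda,0)$ with $a(\mu;d)=0$ and $a^\sharp(\mu;d)\neq0$.
\end{lem}
\begin{IEEEproof}
By~\eqref{eq:smith}, the leading Laurent coefficient of $R$ at $\lambda$ is $XZY$ for some $Z\neq0$. Since $\hat CZ\hat B\neq0$, there are $e\in\I_{\mathrm o}$ and $f\in\I_{\mathrm c}$ such that $H_{ef}$ has a pole of order $m_1$ at $\lambda$. By part~3 of Lemma~\ref{lem:static}, the functions $H_{ee}$, $H_{ff}$ and $H_{ef}H_{fe}$ have no pole there. In particular $H_{fe}(\lambda)=0$. The rational function
\begin{equation*}
\rho(\omega)\triangleq H_{ef}(\lambda-\jj\omega)/H_{fe}(\lambda+\jj\omega)
\end{equation*}
thus has a pole at $\omega=0$, and is not constant. Define two rational functions which do not depend on $\omega$:
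\begin{equation*}
T_1\triangleq\frac{H_{0e}H_{ff}}{H_{0f}H_{ef}},\qquad T_2\triangleq\frac{H_{ee}H_{f0}}{H_{e0}H_{ef}}.
\end{equation*}
For all large $\omega$ we have $\rho(\omega)\neq0$ and $\rho(\omega)T_i(\lambda)\neq-1$ for $i=1,2$, where $T_i(\lambda)$ may be infinite. Fix such an $\omega$.

Set $d_{e,1}=d_{f,-1}=\epsilon$ and all other variables to zero. Then $N$ couples only neighboring harmonics. In the iteration~\eqref{eq:fix}, the positive harmonics of $x$ depend on $x_0$ only through $c_ex_0$, and the negative ones only through $c_fx_0$. Hence
\begin{equation*}
W(s)=\alpha\,b_fc_e+\beta\,b_ec_f
\end{equation*}
exactly, where by~\eqref{eq:W} the scalars satisfy
\begin{equation*}
\alpha=\epsilon^2\big(H_{fe}(s+\jj\omega)+O(\epsilon)\big),\qquad\beta=\epsilon^2\big(H_{ef}(s-\jj\omega)+O(\epsilon)\big).
\end{equation*}
It follows that
\begin{equation}
\label{eq:two}
a/p=(1-\alpha H_{ef})(1-\beta H_{fe})-\alpha\beta H_{ee}H_{ff}.
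\end{equation}
The product of~\eqref{eq:two} with $\sigma^{m_1}$ is holomorphic near $\lambda$, and tends to $\sigma^{m_1}$ as $\epsilon\to0$. Its value at $\lambda$ is a nonzero multiple of $\alpha(\lambda)$. So for small $\epsilon\neq0$ it has a root $\mu\neq\lambda$, and $\mu\to\lambda$ as $\epsilon\to0$. Along these roots,~\eqref{eq:two} gives $\alpha H_{ef}\to1$, and therefore
\begin{equation*}
\hat\rho\triangleq\frac{\beta H_{ef}}{1-\beta H_{fe}}\to\rho(\omega).
\end{equation*}

Let $M(\mu)x_0=0$. Then $x_0=R(\mu)(b_fv_f+b_ev_e)$, where $v_f=\alpha c_ex_0$ and $v_e=\beta c_fx_0$. The last equation reads $v_e=\beta(H_{ff}v_f+H_{fe}v_e)$, which determines $v_e$ from $v_f$. Thus the kernel of $M(\mu)$ has dimension one, and with $v_f=1$,
\begin{equation*}
c_0x_0=H_{0f}+\frac{\beta H_{0e}H_{ff}}{1-\beta H_{fe}}=H_{0f}(\mu)\big(1+\hat\rho\,T_1(\mu)\big).
\end{equation*}
In the same way, a suitably scaled left null vector $y_0$ satisfies $y_0b_0=H_{e0}(\mu)(1+\hat\rho\,T_2(\mu))$. The functions $H_{0f}$ and $H_{e0}$ have no zero in a punctured neighborhood of $\lambda$. By the choice of $\omega$, both $c_0x_0$ and $y_0b_0$ are nonzero for small $\epsilon$. Since $\adj M(\mu)$ is a nonzero multiple of $x_0y_0$, we get $a^\sharp(\mu;d)\neq0$.
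\end{IEEEproof}

We now combine the unstable modes, and return to real gains on all of $\I$. Surround the distinct eigenvalues of $A_0$ by disjoint closed discs of a common radius less than $1/2$, so small that the discs centered in $\LHP$ lie in $\LHP$. For small $h_0$ the spectrum of $F$ stays in their interiors. Let $\Pi$ be the spectral projection of $F$ for the discs centered in $\RHP$, and let $\nu$ be its rank. The Hankel determinant
\begin{equation*}
\Theta(d,h)\triangleq\det\big[\bar cF^{i+j}\Pi\bar b\big]_{i,j=0}^{\nu-1}
\end{equation*}
is holomorphic. It is nonzero exactly when all modes of $(F,\bar b,\bar c)$ in these discs are controllable and observable.

\begin{prop}
\label{prop:theta}
There is an integer $q\ge0$ such that, for almost every real $d$, the quotient $\Theta(d,h)/h^q$ has a nonzero limit as $h\to0$.
\end{prop}
\begin{IEEEproof}
For $\lambda\in\eig(A_0)\cap\RHP$, let $\Theta_\lambda$ be the corresponding Hankel determinant for the disc at $\lambda$ alone. Then $\Theta\neq0$ exactly where all $\Theta_\lambda\neq0$. We show that no $\Theta_\lambda$ vanishes identically.

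If $\lambda$ is not fixed, then $\Theta_\lambda(0,h)\neq0$ by part~2 of Lemma~\ref{lem:static} and Lemma~\ref{lem:test}. If $\lambda$ is fixed, take $\omega$ and restrict $d$ as in Lemmas~\ref{lem:irr} and~\ref{lem:good}. Weierstrass division of $a^\sharp$ by $a_\lambda$ leaves a polynomial remainder of lower degree, which is nonzero by Lemma~\ref{lem:good}. Convergent power series in $d$ form a unique factorization domain~\cite[Ch.~0]{GH}. So by Lemma~\ref{lem:irr} and Gauss's lemma, $a_\lambda$ is irreducible over their field of fractions, and its resultant with the remainder is not identically zero. Hence there are arbitrarily small $d$ for which $a^\sharp$ is nonzero at every root of $a_\lambda$. As $d\to0$, the eigenvalues of $F$ in the disc tend to $\lambda$. Lemma~\ref{lem:test} then gives $\Theta_\lambda(d,h)\neq0$.

The domain is connected, so the product of the $\Theta_\lambda$ is not identically zero, and neither is $\Theta$. Let $h^q\vartheta(d)$ be the first nonzero term of its expansion in $h$. The real $d$ are the real points in the complex coordinates $(d_{e,l}+d_{e,-l})/2$ and $(d_{e,l}-d_{e,-l})/(2\jj)$, $l>0$. The nonzero holomorphic function $\vartheta$ thus vanishes only on a null set of real $d$. The radius $\varrho$ was arbitrary, which completes the proof.
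\end{IEEEproof}

\subsection{Stabilization}
\label{sec:stab}
A compensator designed for $(F,\bar b,\bar c)$ need not stabilize~\eqref{eq:floq}. The neglected oscillations are of order $h$, while the stability margin may be a much higher power of $h$. We will use filters of order $r$ to reduce the oscillations to $O(h^r)$. The point is that the exponent of the margin does not depend on $r$.

\begin{prop}
\label{prop:lti}
Let $d$ be real, and let $\Theta(d,h)/h^q$ have a nonzero limit as $h\to0$. Then for every sufficiently small $h>0$, the system~\eqref{eq:per} is exponentially stabilized by a strictly proper FDLTI compensator, whose order does not depend on $h$.
\end{prop}
\begin{IEEEproof}
If $\nu=0$, then $F$ is stable and no compensator is needed. Otherwise let $r\triangleq2q(\nu+1)+1$, and let $(A_r,b_r,c_r)$ be a minimal realization of $(s+1)^{-r}$, so that
\begin{equation}
\label{eq:markov}
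c_rA_r^ib_r=0,\qquad0\le i\le r-2.
\end{equation}
Place one copy at the input of~\eqref{eq:floq} and one at its output:
\begin{equation*}
\dot\xi=A_r\xi+b_rv,\quad u=c_r\xi,\qquad\dot\eta=A_r\eta+b_ry,\quad w=c_r\eta.
\end{equation*}
We will show that the system from $v$ to $w$ is LTI up to $O(h^r)$, and then stabilize it. All estimates are uniform in $\theta$.

\emph{Step 1: removing a periodic coupling.} Consider a cascade $\dot x_1=A_1x_1+Z(t/h)x_2$, $\dot x_2=A_2x_2+B_2v$ with bounded data, where $A_1,A_2$ are constant and $Z,B_2$ are periodic. Let $\mathcal D(Z)\triangleq A_1Z-ZA_2$ and
\begin{equation}
\label{eq:series}
\Psi\triangleq\sum_{i\ge0}h^{i+1}\J^{i+1}\mathcal D^i\big(Z-\mean Z\big).
\end{equation}
The series converges for small $h$, and $h^{-1}\Psi'=\mathcal D(\Psi)+Z-\mean Z$. Hence $\tilde x_1\triangleq x_1-\Psi(t/h)x_2$ obeys
\begin{equation*}
\dot{\tilde x}_1=A_1\tilde x_1+\mean Zx_2-\Psi B_2v.
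\end{equation*}

\emph{Step 2: the input filter.} Apply Step~1 with $x_1=z$, $x_2=\xi$ and $Z=\hat bc_r$, to obtain $\tilde z=z-\Psi\xi$. By~\eqref{eq:markov}, the $i$th term of~\eqref{eq:series} annihilates $A_r^jb_r$ whenever $i+j\le r-2$. Therefore
\begin{equation}
\label{eq:Psi}
\Psi A_r^jb_r=O(h^{r-j}),\qquad0\le j\le r-1.
\end{equation}
The pair $x_2=(\tilde z,\xi)$ now obeys $\dot x_2=A_2x_2+(\beta_2+O(h^r))v$, where
\begin{equation*}
A_2=\bmat{F&\bar bc_r\\0&A_r},\qquad\beta_2=\bmat{0\\b_r}.
\end{equation*}

\emph{Step 3: the output filter.} Apply Step~1 with this $x_2$, with $x_1=\eta$, and with $Z=b_r\bmat{\hat c&\hat c\Psi}$. Call the resulting series $\Xi$, and put $\tilde\eta=\eta-\Xi x_2$. By~\eqref{eq:markov}, $c_r$ annihilates the terms of $\Xi$ with $i\le r-2$, so $c_r\Xi=O(h^r)$.

We also need $\Xi\beta_2=O(h^r)$. For $j\le r-1$,~\eqref{eq:markov} gives $A_2^j\beta_2=(0,A_r^jb_r)$, so $ZA_2^j\beta_2=O(h^{r-j})$ by~\eqref{eq:Psi}. The $i$th term of $\Xi\beta_2$ has the factor $h^{i+1}$ and involves only $j\le i$. Hence each term with $i\le r-1$ is $O(h^{r+1})$, and so is the sum of the others.

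Altogether, $\chi\triangleq(\tilde\eta,\tilde z,\xi)$ obeys
\begin{equation}
\label{eq:almost}
\dot\chi=\cA\chi+(\cB+O(h^r))v,\qquad w=(\cC+O(h^r))\chi,
\end{equation}
with the constant matrices
\begin{equation*}
\cA=\bmat{A_r&b_r\bar c&b_r\mean{\hat c\Psi}\\0&F&\bar bc_r\\0&0&A_r},\qquad\cB=\bmat{0\\0\\b_r},\qquad\cC=\bmat{c_r&0&0}.
\end{equation*}
The changes of coordinates are periodic and invertible, so they preserve exponential stability.

\emph{Step 4: observer-based design.} The matrix $\cA$ converges as $h\to0$. By a real change of basis which converges to an invertible limit, write $\cA=\diag(\cA_u,\cA_s)$ and partition $\cB,\cC$ accordingly. Here $\cA_u$ carries the $\nu$ eigenvalues in the discs centered in $\RHP$, and $\cA_s$ is exponentially stable uniformly in $h$.

The transfer function of $(\cA,\cB,\cC)$ is $(s+1)^{-2r}\bar c(sI-F)^{-1}\bar b$, plus a term whose only pole is $-1$. So the Hankel determinant of $(\cA_u,\cB_u,\cC_u)$ is $\Theta\cdot\det(\cA_u+I)^{-2r}$. It is the product of the determinants of the controllability and observability matrices, both of which are bounded. Their inverses are thus $O(h^{-q})$. Ackermann's formula gives gains $K_c,K_o=O(h^{-q})$ which place all eigenvalues of $\cA_u-\cB_uK_c$ and $\cA_u-K_o\cC_u$ at $-1$. Adding $I$ to either matrix makes it nilpotent, so both have exponentials of size $O(h^{-q(\nu-1)})\ee^{-t/2}$.

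Use the LTI controller
\begin{equation*}
\dot{\hat\chi}=\cA\hat\chi+\cB v+\bmat{K_o\\0}(w-\cC\hat\chi),\qquad v=-K_c\hat\chi_u.
\end{equation*}
First omit the $O(h^r)$ terms of~\eqref{eq:almost}. The closed loop is then block triangular in the variables $\chi_s-\hat\chi_s$, $\chi_u-\hat\chi_u$, $\chi_u$, $\chi_s$. Its diagonal blocks are $\cA_s$, $\cA_u-K_o\cC_u$, $\cA_u-\cB_uK_c$, $\cA_s$, and its other blocks are $O(h^{-q})$. By variation of constants its exponential is $O(h^{-q(2\nu+1)})\ee^{-\delta t}$, with $\delta>0$ independent of $h$.

The omitted terms perturb the closed-loop matrix by $O(h^{r-q})$. Since $r-q-q(2\nu+1)=1$, Gronwall's inequality shows that the true closed loop decays at a rate of at least $\delta-O(h)$. The required compensator is this controller in series with the two filters. Its order is $n+4r$.
\end{IEEEproof}

We now return to a general plant, and assemble the blocks.

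\begin{thm}
\label{thm:suff}
Let $P$ be a strictly proper continuous-time FDLTI plant with $\Lambda_\I(P,\Sp)\subset\LHP$, and let $L\ge\lceil g_*/2\rceil$. Choose any one link $e_\tau$ in each nonempty $E_\tau$. For generic $k$ and almost every real $d$ in~\eqref{eq:d}, there is an $\omega_0$ with the following property. For every $\omega>\omega_0$ there are strictly proper SISO FDLTI compensators $K^{(\tau)}$ such that $P$ is exponentially stabilized by the sum of
\begin{enumerate}
\item the static gain $k_e$ at each $e\in E$,
\item the memoryless gain $d_e(\omega t)$ at each $e\in\I$, and
\item the compensator $K^{(\tau)}$ at each $e_\tau$.
\end{enumerate}
In particular, $k$ and $d$ may be arbitrarily small.
\end{thm}
\begin{IEEEproof}
The eigenvalues of a block with no link belong to $\Lambda_\I$, so such a block is stable. Every other block is irreducible, and satisfies the assumptions of Section~\ref{sec:mod} with $\I\cap E_\tau$ in place of $\I$ and $e_\tau$ as link $0$. Propositions~\ref{prop:theta} and~\ref{prop:lti} give its compensator for all large $\omega$, so one $\omega_0$ serves all blocks.

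The sum of $V_\tau$ and the state spaces of the compensators of the first $\tau$ blocks is invariant under the closed-loop matrix at every time. The closed loop is therefore periodic and block triangular. Its diagonal blocks are exponentially stable, and hence so is the whole.
\end{IEEEproof}

The main result follows at once.

\begin{thm}
\label{thm:main}
For any strictly proper continuous-time FDLTI plant $P$, any information structure $\Sp$, and any $\I\subseteq E$, the following are equivalent.
\begin{enumerate}
\item Some controller in $\TI$ stabilizes $P$.
\item $\Lambda_\I(P,\Sp)\subset\LHP$.
\item $P$ is exponentially stabilized by an FDLTI controller in $\Sp$ with at most one dynamic entry per block, in parallel with arbitrarily small memoryless gains on $\I$ built from $\lceil g_*/2\rceil$ common frequencies.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Theorem~\ref{thm:nec} shows that the first statement implies the second, and Theorem~\ref{thm:suff} that the second implies the third. The controller in the third statement lies in $\TI$.
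\end{IEEEproof}

We can now count the entries which must depart from LTI.

\begin{cor}
\label{cor:count}
Let $P$ and $\Sp$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item If $|\I|\le1$, then $\Lambda_\I=\Lambda_\varnothing$.
\item If $\lambda\notin\Lambda_E$, then the smallest $\I$ with $\lambda\notin\Lambda_\I$ has exactly $2\sum_\tau g_\tau(\lambda)$ elements.
\item If $\Lambda_E\subset\LHP$, then the smallest $\I$ for which some controller in $\TI$ stabilizes $P$ satisfies
\begin{equation*}
2\sum_\tau\max_\lambda g_\tau(\lambda)\le|\I|\le2\sum_\tau\sum_\lambda g_\tau(\lambda),
\end{equation*}
where $\lambda$ ranges over the points of $\RHP$ with nonnegative imaginary part. The bounds agree if each block has at most one unstable fixed mode up to conjugation.
\end{enumerate}
\end{cor}
\begin{IEEEproof}
A block with no link contributes its eigenvalues to every $\Lambda_\I$. In any other block, part~4 of Lemma~\ref{lem:static} shows that $\lambda\notin\Lambda_\I$ requires $g_\tau(\lambda)$ links of $\I$ which observe $\lambda$, and as many different links which control it. If $\lambda\notin\Lambda_E$, a basis among the rows $c_eX$ and a basis among the columns $Yb_e$ achieve this number. The sets $E_\tau$ are disjoint, which proves parts~1 and~2. Conditions~\eqref{eq:rank} are unchanged by conjugating $\lambda$, so part~3 follows from Theorem~\ref{thm:main} by taking unions.
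\end{IEEEproof}

\section{Synthesis and Examples}
\label{sec:ex}
When $\Lambda_E\subset\LHP$, the proofs give the following procedure for each block with a link.
\begin{enumerate}
\item Draw the static gains $k$ at random.
\item For each unstable fixed mode, compute $X$ and $Y$. Put into $\I$ a basis among the rows $c_eX$ and a basis among the columns $Yb_e$.
\item Draw real amplitudes $d$ at random, with $L=\lceil g_*/2\rceil$.
\item Choose a link, a filter order $r$, and a frequency $\omega$. Form $(\cA,\cB,\cC)$ of~\eqref{eq:almost}, and design the observer-based controller for it.
\end{enumerate}
If the draws have densities, then with probability one this succeeds for $r=2q(\nu+1)+1$ and all large $\omega$. A given choice can be checked from the closed-loop monodromy matrix. We have made no attempt to keep the order or the gain of the compensator small.

Both examples use the following observation. A controllable and observable plant with diagonal structure and at least two links is irreducible if the graph in the proof of Lemma~\ref{lem:static} is strongly connected. Indeed, a nonzero invariant subspace $V$ has $c_eV\neq0$ for some $e$, by observability. It then contains $b_e$, hence $b_f$ for each successor $f$ of $e$, and hence every $b_f$. Controllability gives $V=\R^n$.

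The first example shows that the number of frequencies in Theorem~\ref{thm:main} cannot be lowered in general.

\begin{ex}
\label{ex:tones}
Fix $g\ge1$, and let $(A_G,b_G,c_G)$ be a minimal realization of $G(s)=(s-1)/(s+1)^2$. Consider the plant of order $g+2$ given by
\begin{equation*}
\dot z_i=z_i+u_{g+i},\qquad\dot x_G=A_Gx_G+b_G(u_1+\dots+u_g),\qquad y_i=z_i,\qquad y_{g+i}=c_Gx_G,
\end{equation*}
for $i=1,\dots,g$, with the diagonal structure on its $2g$ channels. It is irreducible, and
\begin{equation*}
p(s;k)=(s-1)^g\Big((s+1)^2-\sum_{i=1}^gk_ik_{g+i}\Big).
\end{equation*}
Since $G(1)=0$, every $z\neq0$ extends to an eigenvector of $A(k)$ for the eigenvalue $1$. So $1$ is the only fixed mode, and its defect is $g$. By Corollary~\ref{cor:count}, stabilization requires $\I$ to contain all $2g$ entries. By Theorem~\ref{thm:suff}, $\lceil g/2\rceil$ frequencies and one dynamic LTI entry then suffice.

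Now take any FDLTI $K\in\Sp$, in parallel with real gains $\sum_{0<|l|\le L}d_{e,l}\ee^{\jj\omega_lt}$ on all entries. The frequencies $\omega_l=-\omega_{-l}$ are arbitrary, and need not be commensurate. These gains contribute nothing to the state equation on the subspace
\begin{equation*}
\mathcal V\triangleq\Big\{(z,x_G,x_K)~\Big|~c_Gx_G=0,\ \sum_{i=1}^gd_{i,l}z_i=0\ \text{ for }0<|l|\le L\Big\}.
\end{equation*}
If $2L<g$, some $z\neq0$ satisfies the $2L$ constraints. When $1\notin\eig(A_K)$, put
\begin{equation*}
x_K=(I-A_K)^{-1}B_K\bmat{z\\0},\qquad x_G=(I-A_G)^{-1}b_G\sum_{i=1}^gK_{ii}(1)z_i.
\end{equation*}
This gives an eigenvector $v\in\mathcal V$ of $\Acl(P,K)$ for the eigenvalue $1$. When $1\in\eig(A_K)$, such an eigenvector exists by the limiting argument of Lemma~\ref{lem:pbh}. Then $\ee^tv$ solves the time-varying closed loop, which is thus unstable. So $\lceil g/2\rceil$ frequencies are necessary, whatever the amplitudes and the LTI part.

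For $g\ge2$ the dynamic entry cannot be dropped either. All $c_eb_e$ vanish, so under memoryless linear gains the closed-loop matrix has trace $g-2\ge0$ at all times. Liouville's formula then excludes asymptotic stability.
\end{ex}

The second example shows that the gap in part~3 of Corollary~\ref{cor:count} hides a hard problem. The reduction is modeled on the one for minimal controllability in~\cite{Ol}.

\begin{ex}
\label{ex:np}
Let $S_1,\dots,S_\nu$ be nonempty sets with union $\{1,\dots,m\}$. Let $(A_G,b_G,c_G)$ be the controllable canonical realization of $G(s)=(s-1)\cdots(s-\nu)/(s+1)^{\nu+1}$. Consider
\begin{equation*}
\dot z_i=iz_i+u_0,\qquad\dot x_G=A_Gx_G+b_G\sum_{e=1}^mu_e,\qquad y_0=c_Gx_G,\qquad y_e=\sum_{i:\,e\in S_i}z_i,
\end{equation*}
for $i=1,\dots,\nu$ and $e=1,\dots,m$, with the diagonal structure. This plant is irreducible, and its data have polynomial size. Let $\mathbf e_i$ be the $i$th unit vector. Since $G(i)=0$, for every $k$ the eigenvalue $i$ has the right and left eigenvectors
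\begin{equation*}
X=\bmat{\mathbf e_i\\(iI-A_G)^{-1}b_G\sum_{e\in S_i}k_e},\qquad Y=\bmat{\mathbf e_i^T&k_0c_G(iI-A_G)^{-1}}.
\end{equation*}
It is simple at $k=0$, so its defect is one. The links which observe it are those of $S_i$, and only link $0$ controls it. There are no other unstable fixed modes. By Theorem~\ref{thm:main}, a set $\I$ permits stabilization exactly when it contains $0$ and meets every $S_i$. Finding a smallest such set is the hitting set problem, which is NP-hard~\cite{Karp}.
\end{ex}

\section{Conclusion}
\label{sec:conc}
For strictly proper continuous-time plants with arbitrary information structure, we determined which entries of a controller must depart from LTI for stabilization to be possible. The ``static plus $k$'' hierarchy leaves the fixed modes unchanged. In the ``LTI plus $k$'' hierarchy, a removable fixed mode can first disappear when $k$ reaches twice its total defect. We also showed that the time variation can be confined to small sinusoidal gains, with a number of frequencies which is optimal in the worst case, while all memory sits in one LTI entry per block.

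Our construction uses high frequencies and strict properness, and we have not treated discrete-time plants or direct feedthrough. It gives no bound on performance or robustness, and the tradeoff between the size of the modulation and the gain of the compensator remains to be understood.

\end{document}
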